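# Nonconvergence and critical inertia of the Mann-type inertial method for quasi-nonexpansive mappings without demiclosedness

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H09, 47H10, 47J25

**Keywords:** Inertial method; Quasi-nonexpansive mapping; Demiclosedness; Counterexample; Sharp threshold

## Abstract

This paper studies the iteration $w_n=x_n+\theta_n(x_n-x_{n-1})$, $x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nTw_n$, with nonnegative parameters and $\alpha_n+\beta_n\le1$. It is a special case of a subgradient extragradient method of Guo, Cai and Tan. We construct one Lipschitz quasi-nonexpansive mapping on $\ell^2$ such that, from initial points in a dense subspace, no choice of parameters gives even weak convergence to its fixed point. We then ask when a subsequence can converge to the solution. For each bound $\alpha\in(0,1]$ on $\alpha_n$ we find the critical bound $\theta^*(\alpha)$ on $\theta_n$; for instance, $\theta^*(1)=1/2$ and $\theta^*(1/2)=5/7$. Under any smaller bound, one mapping keeps all sequences that start in a given ball far from the solution. Under any larger bound, a feedback rule selects a subsequence converging strongly to the minimum-norm fixed point of every Lipschitz quasi-nonexpansive mapping.

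## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. For a nonempty closed convex set $C\subset\mathcal H$ and mappings $F,T:\mathcal H\to\mathcal H$, write
$$\mathrm{VI}(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \ \forall y\in C\},\qquad \mathrm{Fix}(T)=\{x:Tx=x\}.$$
Our aim is to determine how much the choice of parameters, and inertia in particular, can achieve in Mann-type methods for finding a common point of these sets.

Following Korpelevich [1], Censor et al. [2] and Thong and Hieu [3], Guo, Cai and Tan [4] proposed the method
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\frac{\tau_n}{\eta}Fw_n),\quad z_n=P_{T_n}(w_n-\tau_nFy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nTz_n,\end{cases}\tag{1}$$
where $T_n=\{x:\langle w_n-\frac{\tau_n}{\eta}Fw_n-y_n,x-y_n\rangle\le0\}$ and $\tau_n$ is self-adaptive. Their Theorem 1 asserts strong convergence to the minimum-norm common solution, under standard conditions on $F,\alpha_n,\beta_n$ and the safeguard $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

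That result is announced for quasi-nonexpansive $T$, with no closedness hypothesis. To place weak cluster points in $\mathrm{Fix}(T)$, its proof invokes [4, Lemma 6], which concerns only the mappings $P_C(I-\rho F)$. The usual hypothesis at this step is that $I-T$ is demiclosed at zero (see [5–7]). It holds automatically for nonexpansive $T$, and our examples do not affect that case.

Some methods do not need demiclosedness. Bauschke, Chen and Wang [8], in work related to [9], proved that
$$C_0=\mathcal H,\qquad C_{n+1}=\{z\in C_n:\|Tx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0$$
converges strongly for every continuous quasi-nonexpansive $T$. This method stores all earlier half-spaces. They also gave a continuous example without demiclosedness, but did not show that any iteration fails on it. The counterexamples in [10–12] concern nonexpansive mappings and a fixed iteration, and weak convergence survives in them.

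It is therefore natural to ask whether better parameters can rescue (1). We take $C=\mathcal H$ and $F=0$, so that $z_n=w_n$. For Lipschitz quasi-nonexpansive $T$ and nonnegative parameters with $\alpha_n+\beta_n\le1$, we prove the following.

- For one mapping on $\ell^2$ and all initial points in a dense subspace, weak convergence to the solution fails for every choice of parameters. This includes choices made with complete knowledge of $T$ (Theorem 1).
- Under bounds $\alpha_n\le\alpha$ and $\theta_n\le\theta$, a subsequence can always be led to the solution if $\theta>\theta^*(\alpha)$, and in general cannot if $\theta<\theta^*(\alpha)$ (Theorems 2 and 3).
- If $\alpha_n\to0$ is required instead, the critical inertia is $1$ (Corollary 1).

Three ideas are borrowed. Lemma 3 is a worst-case switching argument of the kind surveyed in [14]. Lemma 6 adapts the device of computing in occupied registers from Ben-Or and Cleve [13]. Lemma 7 uses the Cauchy argument of [8].

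## 2. Preliminaries

A mapping $T$ with $\mathrm{Fix}(T)\ne\emptyset$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\mathrm{Fix}(T)$. It is *firmly quasi-nonexpansive* if, for the same $x$ and $p$,
$$\|Tx-p\|^2+\|Tx-x\|^2\le\|x-p\|^2.$$
In both cases $\mathrm{Fix}(T)$ is closed and convex. The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Every concave function $f$ satisfies
$$f(x+\vartheta(x-y))\le f(x)+\vartheta(f(x)-f(y)),\qquad\vartheta\ge0.\tag{2}$$

**Lemma 1.** *Let $g:\mathcal H\to\mathcal H$ be Lipschitz and vanish exactly at $p$. Suppose that $\|g(x)\|^2\le K\langle g(x),p-x\rangle$ for some $K>0$ and all $x$. Given $\varepsilon>0$, for all small $\delta>0$ the mapping $T=I+\delta g$ is $(1+\varepsilon)$-Lipschitz and firmly quasi-nonexpansive, with $\mathrm{Fix}(T)=\{p\}$.*

**Proof.** If $\delta\le1/K$, then
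$$\|Tx-p\|^2+\|Tx-x\|^2-\|x-p\|^2=2\delta^2\|g(x)\|^2-2\delta\langle g(x),p-x\rangle\le0.$$
The other assertions are immediate. □

Let $\mathcal E=L^2(0,1)$, and put
$$(D\xi)(s)=s\xi(s),\qquad\|\xi\|_D=\langle D\xi,\xi\rangle^{1/2},\qquad G\xi=\|D\xi\|^2\xi-\langle D\xi,\xi\rangle D\xi.$$
Note that $\|D\xi\|\le\|\xi\|_D\le\|\xi\|$.

**Lemma 2.** *For $\xi\in\mathcal E$ and $\lambda\in\mathbb R$,*
$$\|\xi+\lambda G\xi\|_D\ge\|\xi\|_D,\qquad\|G\xi\|^2=\|D\xi\|^2\langle G\xi,\xi\rangle.$$
*Moreover, $\langle G\xi,\xi\rangle>0$ if $\xi\ne0$.*

**Proof.** The first two statements follow from $\langle G\xi,D\xi\rangle=0$. The last is the Cauchy–Schwarz inequality, which is strict because $D$ has no eigenvector. □

We identify every separable infinite-dimensional real Hilbert space with $\ell^2$.

## 3. Main results

We work under the following conditions.

**Condition 1.** $T:\mathcal H\to\mathcal H$ is Lipschitz continuous and quasi-nonexpansive.

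**Condition 2.** $\alpha_n,\beta_n,\theta_n\ge0$ and $\alpha_n+\beta_n\le1$ for all $n\geq1$.

The parameters may depend on $T$ and on the iterates in any way.

---

**Algorithm 1**

**Initialization:** Choose $x_0,x_1\in\mathcal H$ and let $n=1$.

**Step 1.** Choose parameters satisfying Condition 2, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nTw_n$. Increase $n$ by one and return to Step 1.

---

The critical inertia comes from a scalar recursion. For $\alpha\in(0,1]$ and $\theta\in(0,1)$, let $\Phi(\omega)=\max\{\omega,(1-\alpha)\omega\}$ and
$$c_0=c_1=-1,\qquad\omega_j=c_j+\theta(c_j-c_{j-1}),\qquad c_{j+1}=\Phi(\omega_j).\tag{3}$$
Thus the pull towards the origin acts at full strength until the extrapolated point reaches the origin, and is then switched off.

By induction, $c_j\le\omega_j\le c_{j+1}$. Let $m\in\{2,3,\dots,\infty\}$ be the first index with $\omega_m\ge0$. If $m=\infty$, then $c_j\to0$. Otherwise $c_{j+1}-c_j=\theta(c_j-c_{j-1})$ for $j\ge m$. Hence the *overshoot* $\Lambda(\alpha,\theta)=\lim_jc_j\ge0$ exists, and
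$$\Lambda(\alpha,\theta)=\frac{c_m-\theta c_{m-1}}{1-\theta}\qquad\text{if }m<\infty.\tag{4}$$
Define
$$\theta^*(\alpha)=\inf\{\theta\in(0,1):\Lambda(\alpha,\theta)>1\}.$$

The next five lemmas prepare Theorems 2 and 3. Theorem 1 is independent of them.

**Lemma 3.** *Let $N\ge1$, and let $a_0,\dots,a_{N+1}$ be real numbers with $a_0=a_1\le0$. Suppose that, for $1\le n\le N$,*
$$a_n\ge-A,\qquad a_{n+1}\le\Phi\big(a_n+\vartheta_n(a_n-a_{n-1})\big),\qquad\vartheta_n\in[0,\theta].$$
*Then $a_{N+1}\le\Lambda(\alpha,\theta)A$.*

**Proof.** Write $\Lambda=\Lambda(\alpha,\theta)$ and $\lambda_j=(c_j-\theta c_{j-1})/(1-\theta)$. Since $(1-\theta)(\lambda_{j+1}-\lambda_j)=c_{j+1}-\omega_j\ge0$, the sequence $\{\lambda_j\}$ is nondecreasing, starts at $-1$ and tends to $\Lambda$. For integers $1\le j\le m$ we have $-1\le c_j\le0$, and we put
$$Y_j(a,b)=\frac{\theta c_ja-\omega_jb}{1-\theta}.$$
Substitution gives $Y_j(b,b)=-\lambda_jb$. With $\omega=b+\theta(b-a)$, it also gives
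$$Y_1(b,\omega)=Y_1(a,b),\qquad Y_j(b,(1-\alpha)\omega)=Y_{j+1}(a,b)\quad(j<m).\tag{5}$$
For $j<m$, the function $Y_j$ is increasing in its second argument.

We prove by induction that
$$a_n\le\Lambda A,\qquad Y_j(a_{n-1},a_n)\le\Lambda A\quad(1\le j<m).\tag{6}$$
Observe that $Y_j(b,b)\le\Lambda A$ whenever $-A\le b\le\Lambda A$. This gives (6) for $n=1$.

Assume (6) for some $n\le N$. If $m<\infty$, then $Y_m$ is nonincreasing in both arguments, so $Y_m(a_{n-1},a_n)\le Y_m(-A,-A)=\Lambda A$. Write
$$\omega:=a_n+\vartheta_n(a_n-a_{n-1})=a_n+\theta(a_n-a'),$$
where $a'$ lies between $a_{n-1}$ and $a_n$. By linearity, $Y_j(a',a_n)\le\Lambda A$ for all integers $1\le j\le m$.

If $\omega\le0$, then $a_{n+1}\le(1-\alpha)\omega\le0$. By (5), $Y_j(a_n,a_{n+1})\le Y_{j+1}(a',a_n)\le\Lambda A$ for $j<m$.

If $\omega>0$, then $a_{n+1}\le\omega=\theta a_n+(1-\theta)Y_1(a',a_n)\le\Lambda A$. Since $\omega_j\ge c_j$, we also have, for $j<m$,
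$$Y_j(a_n,a_{n+1})\le Y_j(a_n,\omega)\le|c_j|Y_1(a_n,\omega)=|c_j|Y_1(a',a_n)\le\Lambda A.$$
Thus (6) holds for $n+1$. □

**Lemma 4.** *We have $\Lambda(\alpha,\theta)<1$ for $0<\theta<\theta^*(\alpha)$, and $\Lambda(\alpha,\theta)>1$ for $\theta^*(\alpha)<\theta<1$. Moreover,*
$$\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\le\theta^*(\alpha)\le1-\frac\alpha2.\tag{7}$$

**Proof.** Suppose that $\Lambda(\alpha,\theta)>0$ and $\theta<\theta'<1$. Then $m<\infty$ and $c_m>c_{m-1}$. Put $a_n=c_n$ for $n\le m$, and $a_{n+1}=a_n+\theta'(a_n-a_{n-1})$ for $n\ge m$. Lemma 3, applied with $\theta'$ and $A=1$, yields
$$\Lambda(\alpha,\theta')\ge\lim_na_n=c_m+\frac{\theta'}{1-\theta'}(c_m-c_{m-1})>\Lambda(\alpha,\theta).$$
This proves the first assertion. The upper bound in (7) follows from $\Lambda\ge\lambda_2=(\alpha+\theta-1)/(1-\theta)$.

For the lower bound, let $0<\theta\le(1-\sqrt\alpha)/(1+\sqrt\alpha)$. Then $r^2=(1-\alpha)((1+\theta)r-\theta)$ has a real root $r\in(0,1)$. If $c_j\le rc_{j-1}<0$, as is true for $j=1$, then
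$$\omega_j\le(1+\theta-\theta/r)c_j=\frac{rc_j}{1-\alpha}<0,$$
and so $c_{j+1}\le rc_j<0$. Hence $m=\infty$ and $\Lambda=0$. □

A *frame* is a pair $(\ell',\ell)$ of vectors in $\mathbb R^2$ with $\det(\ell',\ell)>0$. A *free step* with parameters $(a,\vartheta)\in[0,\alpha]\times[0,\theta]$ is the map
$$(\ell',\ell)\mapsto\big(\ell,\ (1-a)(\ell+\vartheta(\ell-\ell'))\big).$$
It multiplies the determinant by $(1-a)\vartheta$. We call it *regular* if this factor is positive.

**Lemma 5.** *Let $\theta^*(\alpha)<\theta<1$. Starting from any frame $(\ell',\ell)$, the second components of the frames reached by finitely many regular steps are dense in $\mathbb R^2$.*

**Proof.** Let $S$ be the closure of this set. Every finite list of free steps is a limit of regular lists, and the step $(0,0)$ turns $(k',k)$ into $(k,k)$. Therefore any list of free steps applied to $(k,k)$, with $k\in S$, ends with its second component in $S$.

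Steps with $\vartheta=0$ give $[0,1]S\subset S$. By Lemma 4, $c_j>1$ for some $j$, and the list of steps that produces $c_j$ in (3) gives $-c_jS\subset S$. Hence $S$ is a union of lines through the origin.

Now apply to $(\ell',\ell)$ regular lists that approximate the step $(0,0)$ followed by this list. Their final vectors tend to $-c_j\ell$. Each regular step turns the second component counterclockwise through an angle in $(0,\pi)$. Lowering its parameter $\vartheta$ continuously to $0$ produces all the intermediate directions. Thus $S$ contains arcs of directions of length arbitrarily close to $\pi$, and so $S=\mathbb R^2$. □

A *formula* is an expression obtained from the symbol $0$ by finitely many rational linear combinations and applications of the symbol $T$. There are countably many formulas. We write $W[T]$ for the value of a formula $W$.

Let $\mathcal L_L$ be the class of $L$-Lipschitz self-mappings of real Hilbert spaces with $\|T0\|\le L$. By induction on $W$, the norm $\|W[T]\|$ is bounded on $\mathcal L_L$. A finite list of parameters is *admissible* if it satisfies Condition 2, $\alpha_n\le\alpha$ and $\theta_n\le\theta$.

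**Lemma 6.** *Let $\theta^*(\alpha)<\theta<1$, let $W$ be a formula, and let $L,\eta>0$. There is an admissible list with the following property. For every $T\in\mathcal L_L$, running it from two consecutive iterates of norm at most $\eta$ ends at an iterate within $3\eta$ of $W[T]$.*

**Proof.** For $\ell\in\mathbb R^2$, $r\in\mathcal H^2$ and $u\in\mathcal H$, put
$$\ell\cdot r=\ell_1r_1+\ell_2r_2,\qquad\ell\otimes u=(\ell_1u,\ell_2u),\qquad\ell^\perp=(-\ell_2,\ell_1).$$
We say that $(x_{n-1},x_n)$ *represents* $r$ in the frame $(\ell',\ell)$ if $x_{n-1}=\ell'\cdot r$ and $x_n=\ell\cdot r$. A regular free step, performed in Algorithm 1 with $\beta_n=0$, changes the frame and preserves $r$.

Consider families of maps $\Gamma_T:\mathcal H^2\to\mathcal H^2$ whose Lipschitz constants and values at $0$ are bounded uniformly over $T\in\mathcal L_L$. Call such a family *realizable* if the following holds for every frame and all $R,\sigma>0$. There are an admissible list and a final frame such that, for all $T\in\mathcal L_L$ and $\|r\|\le R$, the list carries the pair representing $r$ to a pair representing a point within $\sigma$ of $\Gamma_T(r)$. Compositions of realizable families are realizable. So are limits that are uniform in $T$ and on bounded sets of $r$.

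Put $V=T-I$. We first show that
$$K_{\ell,\kappa}(r)=r+\kappa\,\ell^\perp\otimes V(\ell\cdot r)$$
is realizable for all $\ell\in\mathbb R^2$ and $\kappa\ge0$. By Lemma 5, we can move to a frame $(k',k)$ with $k$ close to $\ell$. For small $\vartheta>0$, take one step with
$$\alpha_n=0,\qquad\theta_n=\vartheta,\qquad\beta_n=\kappa\vartheta\det(k',k)\le1.$$
Let $\tilde k=k+\vartheta(k-k')$. Then $w_n=\tilde k\cdot r$ and $\langle\tilde k,k^\perp\rangle=\vartheta\det(k',k)$. Hence $(x_n,x_{n+1})$ represents $r+\kappa\,k^\perp\otimes V(\tilde k\cdot r)$ in the frame $(k,\tilde k)$. Choosing first $k$ and then $\vartheta$ gives the required accuracy.

We next show, by induction on $W$, that the translation $r\mapsto r+v\otimes W[T]$ is realizable for every $v\in\mathbb R^2$. This holds for $W=0$ and passes to linear combinations. Suppose that it holds for $W$, and put $u=W[T]$. Write $v=\kappa\ell^\perp$ with $\|\ell\|=1$ and $\kappa\ge0$. Translate by $\ell\otimes u/\sigma$, apply $K_{\sigma\ell,\kappa/\sigma}$, and translate back. The composite map is
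$$r\mapsto r+v\otimes V(u+\sigma\,\ell\cdot r).$$
As $\sigma\to0$, it tends to the translation by $v\otimes Vu$, with the required uniformity. Since $Tu=u+Vu$, the assertion holds for the formula $TW$.

Finally, the initial pair represents itself in the frame $(e_1,e_2)$. Realize the translation by $e_1\otimes W[T]$ with error at most $\eta$. The resulting $r$ is uniformly bounded, and $\|r_1-W[T]\|\le2\eta$. By Lemma 5, we can finish in a frame whose second component is as close to $e_1$ as needed. □

A *certificate* is a finite list of formulas $W_i$ and rational numbers $\mu_i\ge0$. With $y_i=W_i[T]$, its *vector* and its *score* are
$$v=\sum_i\mu_i(Ty_i-y_i),\qquad J=\sum_i\mu_i\big(\|Ty_i\|^2-\|y_i\|^2\big)-\|v\|^2.$$

**Lemma 7.** *Assume Condition 1, and let $p=P_{\mathrm{Fix}(T)}0$. Every certificate satisfies $\|v-p\|^2\le\|p\|^2-J$, and the supremum of the scores is $\|p\|^2$.*

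**Proof.** Quasi-nonexpansiveness gives $\|Ty\|^2-\|y\|^2\le2\langle Ty-y,p\rangle$. Hence $J\le2\langle v,p\rangle-\|v\|^2$, which is the first assertion.

Let $y_1,y_2,\dots$ be the values of all formulas. Their closure $Y$ is a linear subspace invariant under $T$. The polyhedra
$$S_k=\{z:2\langle Ty_i-y_i,z\rangle\ge\|Ty_i\|^2-\|y_i\|^2\ \text{ for } i\le k\}$$
decrease and contain $p$. Let $q_k=P_{S_k}0$. By the Karush–Kuhn–Tucker conditions, $q_k=\sum_{i\le k}\mu_i(Ty_i-y_i)\in Y$, where $\mu_i\ge0$ and $\mu_i=0$ for inactive constraints. These real multipliers give the score $\|q_k\|^2$. Rational approximation yields $\sup J\ge\|q_k\|^2$.

For $l>k$ we have $\|q_l-q_k\|^2\le\|q_l\|^2-\|q_k\|^2$ and $\|q_l\|\le\|p\|$. So $q_k$ converges to some $q\in Y\cap\bigcap_kS_k$. By continuity, $\|Ty-q\|\le\|y-q\|$ for all $y\in Y$. Taking $y=q$ gives $Tq=q$. Therefore $\sup J\ge\|q\|^2\ge\|p\|^2$. □

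We now come to the theorems. The first shows that no choice of parameters restores convergence.

**Theorem 1.** *Let $\varepsilon\in(0,1)$. There are a $(1+\varepsilon)$-Lipschitz, firmly quasi-nonexpansive mapping $T$ on $\ell^2$, with $\mathrm{Fix}(T)=\{p\}$ and $\|p\|=1$, and a dense linear subspace $X$, such that the following hold for all $x_0,x_1\in X$.*

*(a) No sequence generated by Algorithm 1 converges weakly to $p$. More precisely, if $p$ is a weak cluster point, then $\langle x_n,p\rangle<\varepsilon$ for infinitely many $n$.*

*(b) If $\{\theta_n\}$ is bounded, weak convergence to $p$ remains impossible when Step 2 is replaced by an arbitrary choice of $x_{n+1}\in\mathrm{span}\{w_n,Tw_n\}$.*

**Proof.** Let $\mathcal H=\mathbb R\oplus\mathcal E\oplus\mathcal E\oplus\cdots$, with points $x=(t,\xi_1,\xi_2,\dots)$. Let $v\in\mathcal E$ be the constant function $\sqrt2$, so that $\|v\|_D=1$. Put
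$$p=(1,0,0,\dots),\qquad u=(1,2^{-1}v,2^{-2}v,\dots),\qquad r=\varepsilon/4,$$
$$\chi_1(x)=1,\qquad\chi_{k+1}(x)=(2^{-k}t-\|\xi_k\|_D)_+,\qquad\varphi(x)=\frac{\langle x,p-x\rangle}{1+\|x\|^2}.$$
Define $g=g_1+g_2+g_3$, where
$$g_1(x)=(r-\|x\|)_+u,\qquad g_2(x)=\varphi(x)x,$$
$$g_3(x)=-(2-\|x\|)_+\big(0,\ \chi_1(x)G\xi_1,\ \chi_2(x)G\xi_2,\dots\big).$$
The argument consists of three claims.

**Claim 1.** *Lemma 1 applies to $g$.*

The map $g_1$ is Lipschitz, and $g_2$ has a bounded derivative. The weights $(2-\|x\|)_+\chi_k(x)$ lie in $[0,2]$, vanish for $\|x\|\ge2$, and are Lipschitz uniformly in $k$. Since $G$ is Lipschitz on bounded sets and $G0=0$, the map $g_3$ is also Lipschitz.

Each part satisfies
$$\|g_i(x)\|^2\le8\langle g_i(x),p-x\rangle.$$
For $g_1$, use $\|u\|\le2$ and $\langle u,p-x\rangle\ge1/2$ when $\|x\|\le r$. For $g_2$ the inequality is immediate, and for $g_3$ it follows from Lemma 2. Hence $\|g(x)\|^2\le24\langle g(x),p-x\rangle$, and $g(x)=0$ forces all three parts to vanish.

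Suppose that they vanish. From $g_1(x)=0$ we get $x\ne0$. Then $g_2(x)=0$ gives $t=\|x\|^2\in(0,1]$. If $\xi_k$ were the first nonzero block, we would have $\chi_k(x)>0$ and $g_3(x)\ne0$. So $x=p$. Conversely, $g(p)=0$.

Fix $T=I+\delta g$ as in Lemma 1, with $\delta\le1/2$. Put
$$Z_k=\{x:\xi_k=2^{-k}tv\},\qquad X_k=\bigcap_{j\ge k}Z_j,\qquad X=\bigcup_kX_k.$$
Each $Z_k$ is a closed subspace that does not contain $p$. The subspace $X$ is dense, because it contains $u$ and all vectors with $t=0$ and finitely many nonzero blocks. In the next two claims we assume only that $x_0,x_1\in X$, $\theta_n\ge0$ and $x_{n+1}\in\mathrm{span}\{w_n,Tw_n\}$.

**Claim 2.** *Every iterate belongs to $X$.*

If $x\in X_k$, then $\|\xi_j\|_D=2^{-j}|t|$ and $\chi_{j+1}(x)=0$ for all $j\ge k$. Thus $T(X_k)\subset X_{k+1}$, and the claim follows by induction.

**Claim 3.** *Suppose that $t(x_n)>0$ for $n\ge N-1$ and $t(w_n)\ge r$ for $n\ge N$. Then $p$ is not a weak cluster point.*

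Choose $k$ with $x_{N-1},x_N\in X_k$, and put $\rho(x)=\|\xi_k\|_D/t$ for $t>0$. Then $\rho(x_{N-1})=\rho(x_N)=2^{-k}$. If $n\ge N$ and $\rho(x_{n-1})\le\rho(x_n)$, then
$$\|\xi_k(w_n)\|_D\ge(1+\theta_n)\|\xi_k(x_n)\|_D-\theta_n\|\xi_k(x_{n-1})\|_D\ge\rho(x_n)\,t(w_n).$$
Since $g_1(w_n)=0$, we can write $x_{n+1}=\mu w_n+\nu g_3(w_n)$, where $\mu=t(x_{n+1})/t(w_n)>0$. Lemma 2 gives $\rho(x_{n+1})\ge\rho(w_n)\ge\rho(x_n)$.

By induction, $\rho(w_n)\ge2^{-k}$ for all $n\ge N$. Hence $\chi_{k+1}(w_n)=0$ and $g_3(w_n)\in Z_{k+1}$. It follows that $x_n\in Z_{k+1}$ for all $n\ge N-1$, which proves the claim.

To prove (a), note that $|\varphi|\le2$. If $t(w_n)<r$, then
$$t(Tw_n)=(1+\delta\varphi(w_n))\,t(w_n)+\delta(r-\|w_n\|)_+\le3r,$$
and Condition 2 gives $t(x_{n+1})\le3r<\varepsilon$. So Claim 3 applies whenever $t(x_n)\ge\varepsilon$ for all large $n$.

In (b), weak convergence to $p$ would give $t(x_n)\to1$ and $t(w_n)\to1$, contrary to Claim 3. □

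**Remark 1.** Part (a) shows that [4, Theorem 1] fails for quasi-nonexpansive $T$, even with $F=0$ and a Lipschitz constant arbitrarily close to $1$. Part (b) covers line searches along $Tw_n-w_n$. It also covers Haugazeau's method (see [6]) started at $0$, whose next iterate lies in $\mathrm{span}\{x_n,Tx_n\}$.

Below the critical inertia, the iterates need not approach the solution at all.

**Theorem 2.** *Let $\alpha\in(0,1]$, $0<\theta<\theta^*(\alpha)$ and $M,\varepsilon>0$. There is a $(1+\varepsilon)$-Lipschitz, firmly quasi-nonexpansive mapping $T$ on $\ell^2$, with $\mathrm{Fix}(T)=\{p\}$ and $p\ne0$, that has the following property. Suppose that $\|x_0\|,\|x_1\|\le M$ and that, for each $n$,*
$$\alpha_n\le\alpha,\qquad\text{and either }\ \theta_n\le\theta\ \text{ or }\ \theta_n\|x_n-x_{n-1}\|\le M\alpha_n.\tag{8}$$
*Then the sequence generated by Algorithm 1 satisfies $\|x_n\|\le\varepsilon\|p\|$ for all $n$.*

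**Proof.** By scaling, assume $M=1$. Lemma 4 gives $\Lambda=\Lambda(\alpha,\theta)<1$. Put $B=10/\alpha$, and choose $A\geq1$ such that
$$B+\Lambda(A+1+B)\le A-1.\tag{9}$$
Let $R=3A+1$ and $\gamma=\min\{1/(R+2),\varepsilon/A\}$.

We work in $\mathbb R\oplus\mathcal E$, with $x=(t,\xi)$ and $|x|=\max\{|t|,\|\xi\|\}$. Put
$$b(s)=1-s,\qquad p=(3/\gamma,b),\qquad\psi(\xi)=\sqrt{1+\|\xi\|_D^2}.$$
The function $\psi$ is convex, and $\nabla\psi(\xi)=D\xi/\psi(\xi)$ has norm at most $1$. Also $\gamma\psi(\xi)\le1$ when $|x|\le R+1$. Let
$$Q=\{x:1\le t\le R,\ \|\xi\|\le R\},\qquad\chi(x)=(1-\mathrm{dist}(x,Q))_+,$$
and define
$$h(x)=b-\xi+(3-\gamma t)\nabla\psi(\xi),\qquad g_0(x)=\big(\gamma\langle\nabla\psi(\xi),h(x)\rangle,\ h(x)\big),$$
$$g(x)=\chi(x)g_0(x)+(1-\chi(x))(p-x).$$

**Claim 1.** *Lemma 1 applies to $g$.*

The map $g$ is Lipschitz, since $\chi$ is Lipschitz with bounded support and $g_0$ is Lipschitz on bounded sets. Also $\chi(p)=0$, so $g(p)=0$. We have $\langle g_0,p-x\rangle=\|h\|^2\ge\frac12\|g_0\|^2$, and therefore
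$$\langle g,p-x\rangle=\chi\|h\|^2+(1-\chi)\|p-x\|^2\ge\tfrac12\|g\|^2.$$

It remains to show that $h(x)\ne0$ when $\chi(x)>0$. At such a point, $2\le3-\gamma t\le3$. If $h(x)=0$, then
$$(1-\nu s)\xi(s)=1-s\quad\text{a.e.},\qquad\nu=\frac{3-\gamma t}{\psi(\xi)}>0.$$
If $\nu>1$, then $\xi$ is not square integrable near $s=1/\nu$. If $\nu\le1$, then $0\le\xi\le1$, so $\psi(\xi)<2$ and $\nu>1$. Both cases are impossible.

Fix $T=I+\delta g$ as in Lemma 1, with $\delta$ so small that $\|Tx-x\|\le1$ for $|x|\le R$. Let $\mathcal F$ consist of the functions
$$t-\gamma\psi(\xi),\qquad-t,\qquad\langle e,\xi\rangle\quad(e\in\mathcal E,\ \|e\|=1).$$
Each $f\in\mathcal F$ is concave and $2$-Lipschitz. It satisfies $f(x)\le\|x\|$, and $f(\lambda x)\le\lambda f(x)$ for $\lambda\in[0,1]$.

**Claim 2.** *If $f\in\mathcal F$, $|x|\le R$ and $f(x)\ge6$, then $f(z)\le f(x)$ for all $z$ in the segment $[x,Tx]$.*

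By concavity, it suffices to check that $\langle\nabla f(x),g(x)\rangle\le0$.

- For $f=t-\gamma\psi$, we have $x\in Q$ and $g(x)=g_0(x)$, so the inner product is zero.
- For $f=-t$, we have $g(x)=p-x$, whose first coordinate is positive.
- For $f=\langle e,\xi\rangle$, the second component of $g(x)$ is within distance $4$ of $-\xi$. The inner product is thus at most $4-f(x)<0$.

**Claim 3.** *$|x_n|\le A$ for all $n$.*

Suppose that this holds for $n\le N$, where $N\ge1$. For $1\le n\le N$, use (8) to write
$$w_n=x_n+\vartheta_n(x_n-x_{n-1})+e_n,\qquad\vartheta_n\in[0,\theta],\quad\|e_n\|\le\alpha_n.$$
Then $|w_n|\le R$. By Condition 2, $x_{n+1}=(1-\alpha_n)z_n$ for some $z_n\in[w_n,Tw_n]$. In particular, $|x_{N+1}|\le R+1$.

Fix $f\in\mathcal F$, and put $\sigma_n=f(x_n)+\vartheta_n(f(x_n)-f(x_{n-1}))$. By (2), $f(w_n)\le\sigma_n+2\alpha_n$. If $f(w_n)\ge6$, then $\sigma_n\ge4$, and Claim 2 gives
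$$f(x_{n+1})\le(1-\alpha_n)(\sigma_n+2\alpha_n)\le\sigma_n.$$
If $f(w_n)<6$, then
$$f(x_{n+1})\le(1-\alpha_n)f(w_n)+2\le(1-\alpha)f(w_n)+8\le(1-\alpha)\sigma_n+10.$$
At the first step, $\|x_2\|\le4$ and $f(x_1)\ge-2$, so we also have $f(x_2)\le(1-\alpha)f(x_1)+10$.

Put $a_n=f(x_n)-B$ for $n\ge1$, and $a_0=a_1$. Since $\alpha B=10$, these numbers satisfy the recursive inequality of Lemma 3. Moreover, $a_1\le0$, and $a_n\ge-(A+1+B)$ for $n\le N$. Lemma 3 and (9) give $f(x_{N+1})\le A-1$. This holds for every $f\in\mathcal F$, so $|x_{N+1}|\le A$.

Finally, $\|x_n\|\le\sqrt2A\le3\varepsilon/\gamma\le\varepsilon\|p\|$. □

The next theorem shows that $\theta^*(\alpha)$ cannot be increased.

**Theorem 3.** *Let $\alpha\in(0,1]$ and $\theta>\theta^*(\alpha)$. There is a rule that chooses the parameters of Algorithm 1, with $\alpha_n\le\alpha$ and $\theta_n\le\theta$, and marks indices $n_1<n_2<\cdots$, using only the norms of the iterates already computed, such that*
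$$x_{n_k}\to P_{\mathrm{Fix}(T)}0$$
*for every real Hilbert space, every $T$ satisfying Condition 1, and all $x_0,x_1$.*

**Proof.** By (7), we may assume $\theta<1$. Steps with $\alpha_n=\alpha$ and $\beta_n=\theta_n=0$ make two consecutive iterates as small as desired in finite time. By Lemma 6, we can then produce an iterate that approximates any prescribed formula, with any prescribed accuracy that is uniform on $\mathcal L_L$. A score is a finite linear combination of squared norms of formulas. Hence it can be estimated from norms of iterates, again with any uniform accuracy on $\mathcal L_L$.

Enumerate the certificates, and denote their vectors and scores by $v_i$ and $J_i$. Phase $k$ of the rule is as follows.

1. Estimate $J_1,\dots,J_k$, with error at most $1/k$ on $\mathcal L_k$.
2. Select an index $i(k)$ with the largest estimate.
3. Approximate $v_{i(k)}$, with error at most $1/k$ on $\mathcal L_k$, and mark the final index as $n_k$.

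Every phase is finite. For all large $k$ we have $T\in\mathcal L_k$, so $J_{i(k)}\ge\max_{i\le k}J_i-2/k$. Lemma 7 gives $J_{i(k)}\to\|p\|^2$ and $v_{i(k)}\to p$, where $p=P_{\mathrm{Fix}(T)}0$. Thus $x_{n_k}\to p$. □

**Corollary 1.** *(a) There are a Lipschitz quasi-nonexpansive mapping $T$ on $\ell^2$, with $\mathrm{Fix}(T)=\{p\}$, and a dense subspace $X$ with the following property. If $x_0,x_1\in X$, $\alpha_n\to0$ and $\limsup_n\theta_n<1$, then $p$ is not a weak cluster point of the sequence generated by Algorithm 1.*

*(b) The conclusion of Theorem 3 can be achieved with $\alpha_n\to0$ and $\theta_n<1$ for all $n$.*

**Proof.** (a) For each $j\ge2$, use (7) to choose $\alpha^{(j)}$ with $\theta^*(\alpha^{(j)})>1-1/j$. Say that the mapping of Theorem 2 for $\alpha=\alpha^{(j)}$, $\theta=1-1/j$, $M=1$ and $\varepsilon=1/4$ has type $j$. List these mappings as $S_1,S_2,\dots$, with each type occurring infinitely often. Rescale $S_k$ so that its fixed point $p_k$ has norm $2^{-k}$.

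On the Hilbert sum of their spaces, put $p=(p_k)$ and define $g$ blockwise by
$$g(x)^{(k)}=\chi_k(x)\frac{S_kx^{(k)}-x^{(k)}}{1+\|S_kx^{(k)}-x^{(k)}\|},$$
$$\chi_1=1,\qquad\chi_{k+1}(x)=\big(\tfrac14\|p_k\|-\|x^{(k)}-p_k\|\big)_+.$$
The blocks of $g$ are uniformly Lipschitz, vanish at $p$, and depend on at most two adjacent blocks of $x$. So $g$ is well defined and Lipschitz. Firm quasi-nonexpansiveness gives $\|g(x)\|^2\le\langle g(x),p-x\rangle$. If $k$ is the first index with $x^{(k)}\ne p_k$, then $g(x)^{(k)}\ne0$. Take $T=I+\delta g$ as in Lemma 1, with $\delta\le1$.

Let $X$ consist of the vectors with finitely many nonzero blocks. Then $T(X)\subset X$. Given a sequence as in (a), choose $j$ and $N$ such that $\alpha_n\le\alpha^{(j)}$ and $\theta_n\le1-1/j$ for $n\ge N$. Choose $S_k$ of type $j$ such that all blocks of $x_{N-1}$ and $x_N$ with index at least $k$ vanish.

From time $N$, the $k$th block follows Algorithm 1 for $S_k$, with $\beta_n$ replaced by a number in $[0,\beta_n]$. Theorem 2 gives $\|x_n^{(k)}\|\le\frac14\|p_k\|$, and hence $\|w_n^{(k)}\|\le\frac34\|p_k\|$. Therefore $\chi_{k+1}(w_n)=0$ and $x_n^{(k+1)}=0$ for all $n\ge N$. Since $p_{k+1}\ne0$, the assertion follows.

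(b) In phase $k$ of the proof of Theorem 3, use $\alpha=1/k$ and any $\theta\in(\theta^*(1/k),1)$. □

## 4. Numerical examples

The values below are exact. By Lemma 4, $\Lambda(\alpha,\theta)=1$ implies $\theta=\theta^*(\alpha)$.

**Example 1.** Let $2-\sqrt2\le\alpha\le1$ and $\theta=1-\alpha/2$. Then $c_2=\alpha-1$ and $\omega_2=1-(2-\alpha)^2/2\ge0$, so (4) gives $\Lambda=1$. Hence $\theta^*(\alpha)=1-\alpha/2$ on this interval. In particular, when only Condition 2 restricts the weights, the critical inertia is $1/2$.

**Example 2.** Let $\alpha=1/2$ and $\theta=5/7$. Then $c_2=-1/2$, $\omega_2=-1/7$, $c_3=-1/14$ and $\omega_3>0$. Again (4) gives $\Lambda=1$, so $\theta^*(1/2)=5/7$.

**Example 3.** The first experiment in [4] uses $\alpha_n=1/(n+1)$ and enforces
$$\theta_n\|x_n-x_{n-1}\|\le\frac{100}{(n+1)^2}\le50\alpha_n.$$
Theorem 2 applies to these parameters with any $M\ge50$, whatever the cap on $\theta_n$. By Example 2, it applies to the caps $0.3$ and $0.6$ used there even if the safeguard is removed.

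**Remark 2.** Three points delimit the results.

1. Theorem 3 concerns a marked subsequence. By Theorem 1(a), neither this restriction nor the repeated excursions away from the solution can be avoided.
2. The rule of Theorem 3 is designed to prove sharpness, and we claim no efficiency for it. Its weights $\beta_n$ are not bounded away from zero, so it does not satisfy the parameter conditions of [4].
3. Theorems 2 and 3 do not decide the boundary case $\theta=\theta^*(\alpha)$.
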